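# A short proof of the characterization of the projection onto a central quadric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Hoorebeeck, Absil and Papavasiliou showed that a nearest point on a central quadric either is given by the root of a scalar function $f$ on an explicit interval, or belongs to a finite list of closed-form points. We give a short constructive proof. The root is clipped to the interval on which the Lagrangian is convex. The clipped value $\nu$ lies between $0$ and the root, so $\nu f(\nu)\ge 0$. This one inequality settles all degenerate configurations, and optimality follows by completing the square. The proof uses no compactness argument, no necessary optimality condition and no duality theorem. It also shows which candidate is optimal.

## 1 Introduction

The subject of this note is the Euclidean projection of a point onto an ellipsoid or a hyperboloid in $\mathbb R^n$. This nonconvex problem is an inner step of splitting methods, e.g., in power systems [9] and signal processing [4]. The main theorem of [9], Proposition 2.20, reduces it to finding one root of a scalar function and comparing at most $n+1$ points.

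The proof in [9] proceeds by elimination: a minimizer exists, it is a KKT point, and reflections rule out most KKT points. Ellipsoids, hyperboloids, vanishing coordinates and repeated eigenvalues are treated in turn.

Shorter routes come from the generalized trust-region problem. Moré [5] showed that its global minimizers are the KKT points at which the Lagrangian is convex. It is easy to check that such a point is optimal; the work lies in showing that one exists. The concise treatments of the projection by Huang and Sidiropoulos [4, §3] and Park and Boyd [7, Appendix B] rely for this on strong duality with one quadratic constraint [2, Appendix B]. Albers, Critchley and Gower [1] give a self-contained solution of a more general problem, through a dimension reduction and a division into cases.

Our contribution is a direct construction of such a point. The trust-region analysis looks for a root where the Lagrangian is strictly convex, and needs a separate argument when there is none. We take the root on the larger interval of [9] and clip it. The clipped value then has all the required properties simply because it lies between $0$ and the root.

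We note that the other ingredients are known. The larger interval and Proposition 2.1, which we reprove, come from [9]. Completing the square in the Lagrangian is the classical sufficiency argument, see [3, 5, 6] and [1, Lemma 8.1]. Adding a null vector to restore feasibility is the usual remedy for the "hard case" [6]. The sign of the scalar function at a reference point is used to locate the multiplier in, e.g., [8].

Section 2 contains the proof, and Section 3 compares it with the earlier ones. The Newton and splitting algorithms of [9] are not discussed.

## 2 Projection onto a central quadric

### 2.1 Problem formulation

Consider a nonempty quadric $x^\top Bx+b^\top x+c=0$, where $B$ is symmetric and nonsingular and $\gamma:=\frac14 b^\top B^{-1}b-c\neq0$. With $d=-\frac12B^{-1}b$, its equation is $(x-d)^\top (B/\gamma)(x-d)=1$. We place the origin at $d$ and use an orthonormal eigenbasis of $B/\gamma$. Projecting a point $x^0\in\mathbb R^n$ then means solving

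$$
\min_{x\in\mathcal Q}\ \|x-x^0\|^2,\qquad \mathcal Q=\Psi^{-1}(0),\qquad \Psi(x)=\sum_{i=1}^n\lambda_ix_i^2-1. \tag{1}
$$

Here $\lambda_1\ge\dots\ge\lambda_n$ are nonzero, and $\lambda_1>0$ because $\mathcal Q\ne\emptyset$. We write $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and denote the coordinate vectors by $u_1,\dots,u_n$. No sign condition on $x^0$ is needed.

### 2.2 The candidate points

We recall the objects of [9]. Let $S=\{i: x_i^0\ne0\}$. Whenever $1+\mu\lambda_i\neq0$ for all $i\in S$, set

$$
x(\mu)=\sum_{i\in S}\frac{x_i^0}{1+\mu\lambda_i}\,u_i,\qquad
f(\mu)=\Psi(x(\mu))=\sum_{i\in S}\frac{\lambda_i\,(x_i^0)^2}{(1+\mu\lambda_i)^2}-1. \tag{2}
$$

The first candidate comes from a root of $f$ on the open interval

$$
\mathcal I=\,]e_1,e_2[\,=\{\mu: 1+\mu\lambda_i>0\text{ for all }i\in S\},
$$

which contains $0$. Its ends are

$$
e_1=\max_{i\in S,\ \lambda_i>0}\Big(-\frac1{\lambda_i}\Big),\qquad e_2=\min_{i\in S,\ \lambda_i<0}\Big(-\frac1{\lambda_i}\Big),
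$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

The other candidates are attached to the distinct eigenvalues. For each of them, let $k$ be the first index at which it occurs, and let $\mu_k=-1/\lambda_k$. Suppose that $x_i^0=0$ for all $i$ with $\lambda_i=\lambda_k$, and that $\mu_kf(\mu_k)\ge0$. We then define

$$
x_k^{\mathrm d}=x(\mu_k)+\sqrt{\mu_kf(\mu_k)}\;u_k. \tag{3}
$$

Let $X^{\mathrm d}$ be the set of these points. They are exactly the degenerate candidates of [9], whose radicand is

$$
\frac1{\lambda_k}\Bigg(1-\sum_{j:\,\lambda_j\ne\lambda_k}\lambda_j\Big(\frac{x_j^0}{1-\lambda_j/\lambda_k}\Big)^2\Bigg)=\mu_kf(\mu_k).
$$

### 2.3 The root of $f$

**Proposition 2.1.** *If $e_1=-\infty$, then $f<0$ on $\mathcal I$. Otherwise $f$ has exactly one root $\mu^*$ on $\mathcal I$, and it is positive on $]e_1,\mu^*[$ and negative on $]\mu^*,e_2[$.*

*Proof.* If $e_1=-\infty$, then $\lambda_i<0$ for all $i\in S$, so $f\le-1$. Otherwise $S\neq\emptyset$ and, on $\mathcal I$,

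$$
f'(\mu)=-2\sum_{i\in S}\frac{(\lambda_ix_i^0)^2}{(1+\mu\lambda_i)^3}<0 .
$$

The $i$-th term of $f$ in (2) has the sign of $\lambda_i$ and blows up only at $-1/\lambda_i$. Hence $f$ tends to $+\infty$ at $e_1$. At $e_2$ it tends to $-\infty$ if $e_2$ is finite, and to $-1$ if not. The intermediate value theorem gives the root. ∎

When there is no root, we set $\mu^*=-\infty$. In both situations, $\mathcal I$ contains every real number between $0$ and $\mu^*$, and $f(\mu)$ has the sign of $\mu^*-\mu$ on $\mathcal I$. Therefore

$$
\mu\in\mathcal I\ \text{ and }\ \mu f(\mu)\ge0\qquad\text{for every real $\mu$ between $0$ and $\mu^*$, ends included.} \tag{4}
$$

### 2.4 Characterization of the projection

**Proposition 2.2** ([9, Proposition 2.20]). *The set $\{x(\mu^*)\}\cup X^{\mathrm d}$ contains an optimal solution of (1). Here $x(\mu^*)$ is omitted if $f$ has no root on $\mathcal I$.*

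*Proof.* The set

$$
\mathcal J=\{\mu:1+\mu\lambda_i\ge0\text{ for all }i=1,\dots,n\}
$$

is a closed interval that contains $0$ and has left end $-1/\lambda_1$. Let $\nu$ be the point of $\mathcal J$ nearest to $\mu^*$, meaning the left end if $\mu^*=-\infty$. Then $\nu$ lies between $0$ and $\mu^*$, so (4) gives $\nu\in\mathcal I$ and $\nu f(\nu)\ge0$.

If $\nu$ is interior to $\mathcal J$, then $\nu=\mu^*$, and we take $x^*=x(\mu^*)\in\mathcal Q$.

Otherwise $1+\nu\lambda_k=0$ for some $k$, which we choose smallest. Since $\nu\in\mathcal I$, no index $i$ with $\lambda_i=\lambda_k$ belongs to $S$. Thus $x^*=x(\nu)+\sqrt{\nu f(\nu)}\,u_k$ is the candidate $x_k^{\mathrm d}$. The $k$-th entry of $x(\nu)$ is zero, so

$$
\Psi(x^*)=f(\nu)+\lambda_k\,\nu f(\nu)=(1+\nu\lambda_k)f(\nu)=0 .
$$

Either way, $x^*\in\mathcal Q$ and $(1+\nu\lambda_i)x_i^*=x_i^0$ for all $i$. For $x\in\mathcal Q$, completing the square gives

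$$
\|x-x^0\|^2=\|x-x^0\|^2+\nu\Psi(x)=\sum_{i=1}^n(1+\nu\lambda_i)(x_i-x_i^*)^2+C, \tag{5}
$$

where $C=\|x^0\|^2-\nu-\sum_i(1+\nu\lambda_i)(x_i^*)^2$ does not depend on $x$. The sum in (5) is nonnegative because $\nu\in\mathcal J$, and it vanishes at $x=x^*$. Hence $x^*$ is optimal. ∎

Remark that the result does not depend on how the borderline candidates are defined. In [9], $x(\mu)$ is written as $(I+\mu D)^{-1}x^0$, and the proof selects $x(\mu^*)$ only when this inverse exists. Algorithm 2 of [9] keeps $x_k^{\mathrm d}$ only when its radicand is positive. If the radicand selected above is zero, then $f(\nu)=0$, and $x^*$ is the point $x(\mu^*)$ of (2).

### 2.5 The set of all projections

The proof is now complete, and it shows that the candidates need not be compared. The equality case of (5) also gives every solution in one formula. A description by cases is given in [1].

**Proposition 2.3.** *With $\nu$ as above, the set of optimal solutions of (1) is*

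$$
\big\{\,x(\nu)+z\ :\ (I+\nu D)z=0,\ \ \|z\|^2=\nu f(\nu)\,\big\}. \tag{6}
$$

*In particular, $x(\mu^*)$ is the only solution if $\mu^*\in\mathcal J$.*

*Proof.* By (5), a point $x\in\mathcal Q$ is optimal if and only if $x-x^*$ lies in the kernel of $I+\nu D$. Equivalently, $x=x(\nu)+z$ with $z$ in this kernel.

If the kernel is trivial, then $\nu=\mu^*$, and both sets equal $\{x(\mu^*)\}$. Otherwise $\nu\ne0$. Since $\nu\in\mathcal I$, the vectors $z$ and $x(\nu)$ have disjoint supports, and $\nu Dz=-z$ gives

$$
\nu\,\Psi(x(\nu)+z)=\nu f(\nu)-\|z\|^2 .
$$

This proves (6). Finally, if $\mu^*\in\mathcal J$, then $\nu=\mu^*$ and $f(\nu)=0$, which forces $z=0$. ∎

If no entry of $x^0$ vanishes, then $e_1$ is finite and $\mu^*\in\mathcal I\subset\mathcal J$. We thus recover the nondegenerate results [9, Propositions 2.6 and 2.12], uniqueness included.

### 2.6 2D example: a hyperbola

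Take $\Psi(x)=x_1^2-x_2^2-1$, so that $\mathcal J=[-1,1]$. Formula (6) gives the following projections.

| $x^0$ | $\mu^*$ | $\nu$ | $\nu f(\nu)$ | Projections |
|---|---|---|---|---|
| $(t,0)$, $0<t\le2$ | $t-1$ | $t-1$ | $0$ | $(1,0)$ |
| $(t,0)$, $t>2$ | $t-1$ | $1$ | $t^2/4-1$ | $\big(t/2,\ \pm\sqrt{t^2/4-1}\big)$ |
| $(0,t)$, $t\in\mathbb R$ | $-\infty$ | $-1$ | $t^2/4+1$ | $\big(\pm\sqrt{t^2/4+1},\ t/2\big)$ |

In the second row, the root does not give a projection. Its position beyond $\mathcal J$ is what guarantees that the square root is real.

## 3 Comparison

The table lists the steps of earlier treatments that Section 2 does without. Note that [1, 4, 5, 7] cover more general quadratic constraints than (1).

| Treatment | Steps not needed here |
|---|---|
| [9] | Existence by coercivity, the multiplier theorem and its constraint qualification, reflections, exclusion of the other roots, a separate analysis of repeated eigenvalues |
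| [4], [5], [7] | Strong duality, or the theorem that the Lagrangian is convex at every global minimizer |
| [1] | Reduction to one variable per eigenspace, and the case analysis of the reduced problem |

The closest competitor is the trust-region argument specialized to (1) and made self-contained. It also ends with (5), but it studies $f$ on the interior of $\mathcal J$. There, $f$ may have a root, be negative throughout, or be positive throughout. In each of the last two cases, one must:

1. select an end of $\mathcal J$ and show that it is finite;
2. show that this end is not a pole of $f$;
3. pass to the limit in $x(\mu)$ and $f(\mu)$;
4. match the sign of the limit of $f$ with that of the corresponding eigenvalue.

Observation (4) replaces all of these steps, at both ends at once. It is read off from Proposition 2.1, which is needed in any case to define the root $\mu^*$ in the statement of the theorem.

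## 4 Conclusion

Projecting onto a central quadric reduces to projecting the number $\mu^*$ onto the interval $\mathcal J$. The resulting value $\nu$ satisfies $\nu f(\nu)\ge0$, and the nearest points form a sphere in $x(\nu)+\ker(I+\nu D)$ with centre $x(\nu)$ and radius $\sqrt{\nu f(\nu)}$, possibly zero. The characterization of [9] thus follows from one monotone scalar function and one completed square, whatever the signs and multiplicities of the eigenvalues and the position of $x^0$.

## References

[1] C. J. Albers, F. Critchley and J. C. Gower. Explicit minimisation of a convex quadratic under a general quadratic constraint: a global, analytic approach. arXiv:1707.06467, 2017.

[2] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[3] W. Gander. Least squares with a quadratic constraint. *Numerische Mathematik*, 36:291–307, 1981.

[4] K. Huang and N. D. Sidiropoulos. Consensus-ADMM for general quadratically constrained quadratic programming. arXiv:1601.02335, 2016.

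[5] J. J. Moré. Generalizations of the trust region problem. *Optimization Methods and Software*, 2:189–209, 1993.

[6] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4:553–572, 1983.

[7] J. Park and S. Boyd. General heuristics for nonconvex quadratically constrained quadratic programming. arXiv:1703.07870, 2017.

[8] A. Taati and M. Salahi. A conjugate gradient-based algorithm for large-scale quadratic programming problem with one quadratic constraint. arXiv:1807.05387, 2018.

[9] L. Van Hoorebeeck, P.-A. Absil and A. Papavasiliou. Projection onto quadratic hypersurfaces. arXiv:2204.02087, 2022.
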